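# WHEN DO PROTOTYPICAL META-LEARNERS LEARN THEIR OWN TASKS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context learning (ICL) models have been compared with prototypical networks (ProtoNet) on tasks labeled by the nearest of several hidden sites, on the premise that ProtoNet is optimal there. We ask whether any embedding makes this premise true. With two classes, ProtoNet on raw inputs is consistent exactly when the inputs follow a spherical Student law with two degrees of freedom. No embedding of finite variance is consistent under any input density. With three or more classes, no integrable embedding is consistent. We then let the embedding depend arbitrarily on the number $n$ of examples. For Gaussian inputs in dimension $d\ge4$, the best error on random three-class tasks lies between orders $n^{-2/(d-2)}$ and $n^{-2/(d+2)+o(1)}$. Two classes admit an exponent independent of $d$. So do three classes, if a transformer with one attention layer replaces the prototype rule.

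## 1 INTRODUCTION

An ICL model predicts the label of a query from examples in its prompt, so it can be studied as a learning algorithm (Garg et al., 2022). One way to identify that algorithm is to generate tasks with a known optimal learner and compare predictions. Anonymous (n.d.), our source paper, does this for several typical meta-learners. In its class-prototype tasks, each input takes the label of the nearest hidden site. The reference learner is ProtoNet (Snell et al., 2017), with or without a meta-trained embedding.

The task and the learner both use a nearest-point rule. However, the task uses the *sites* of the Voronoi cells, while the learner estimates their *centroids*. These usually differ. Meta-training might be expected to close the gap, since it can reshape the input space at will. This leads to our question:

*Is there an embedding with which ProtoNet learns its own tasks, and how fast can it learn them?*

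We contribute the following.

- We find a conservation law that every consistent embedding obeys. It singles out the Student law with two degrees of freedom, forces infinite variance for two classes, and rules out three classes.
- We show that the best embedding needs between $\varepsilon^{-d/2+1}$ and $\varepsilon^{-d/2-1-o(1)}$ examples, up to constants, to reach error $\varepsilon$ on three-class tasks. The lower bound is for classification error averaged over tasks. It assumes nothing about the dimension, smoothness or tails of the embedding.
- We trace this cost to the nearest-prototype rule. Class counts and class sums, decoded differently, already give an exponent independent of $d$.

Appendix A reviews earlier work.

## 2 PRELIMINARIES: LEARNING WITH PROTOTYPES

### 2.1 Class-Prototype Tasks

A task is a tuple $w=(w_1,\dots,w_C)$ of distinct sites in $\mathbb R^d$. Its labeling function is $f_w(x)=\arg\min_c|x-w_c|$, and its cells are $V_c=\{f_w=c\}$. The examples $u_1,\dots,u_n$ and the query $x$ are independent draws from a law with density $p$. The learner sees the labels $f_w(u_i)$.

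### 2.2 ProtoNet with an Arbitrary Embedding

An *embedding* is a Borel map $\phi$ from $\mathbb R^d$ to a separable Hilbert space. Let $\hat m_c$ be the mean of $\phi(u_i)$ over the examples of class $c$. ProtoNet predicts
$$\arg\min_c\|\phi(x)-\hat m_c\|$$
among the classes present, breaking ties uniformly at random. Write $R_n(\phi,w)$ for its error probability.

**Fixed embeddings.** An embedding with $\int\|\phi\|\,dp<\infty$ is *$C$-consistent* if $R_n(\phi,w)\to0$ for Lebesgue-almost every tuple of $C$ sites.

**Meta-trained embeddings.** For rates, we take $p=\mathcal N(0,I_d)$ and draw the sites independently and uniformly from the unit ball. The best error that meta-training could achieve is
$$R^*_{n,C}=\inf_\phi\ \mathbb E_w R_n(\phi,w).$$
The infimum is over all embeddings, separately for each $n$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$, and rate statements are for large $n$.

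## 3 CONSISTENCY REQUIRES TWO CLASSES AND HEAVY TAILS

A *spherical $t_2$ law* has density proportional to $(b^2+|x-\mu|^2)^{-(d+2)/2}$, where $\mu\in\mathbb R^d$ and $b>0$. The following results hold for all $d\ge1$.

**Theorem 3.1.** *Let $p$ have a finite mean. The identity embedding is 2-consistent if and only if $p$ is a spherical $t_2$ law.*

**Theorem 3.2.** *For every $p$, a 2-consistent embedding satisfies $\int\|\phi\|^2dp=\infty$.*

**Theorem 3.3.** *Every mixture of $k$ spherical $t_2$ laws admits a 2-consistent embedding into $\mathbb R^{k(d+1)}$.*

**Theorem 3.4.** *For every $p$ and every $C\ge3$, no embedding is $C$-consistent.*

Theorem 3.2 excludes all bounded embeddings, and all Lipschitz networks on Gaussian inputs. On the other hand, the mixtures in Theorem 3.3 approximate every density in total variation. Thus **consistency is attainable on a dense set of input laws with two classes, and on none with three**.

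**Proof Sketch.** Slide the boundary between two cells. The derivative of the between-class variance is proportional to the average difference of the two scores on that boundary. A consistent learner ties there, so the between-class variance is conserved.

With two classes, it must therefore stay positive as one class disappears, which requires infinite variance. With three classes, it must stay unchanged as a new class is split off. Splitting strictly increases it unless the two centroids agree, and this forces the embedding to be constant. Appendix B gives the proofs.

## 4 META-TRAINING DOES NOT REMOVE THE CURSE OF DIMENSIONALITY

An embedding that changes with $n$ can have vanishing error. Our main result determines the best exponent to leading order in $d$.

**Theorem 4.1.** *For every $d\ge4$,*
$$n^{-2/(d-2)}\ \lesssim\ R^*_{n,3}\ \lesssim\ n^{-2/(d+2)}(\log n)^{O(1)}.$$

**Theorem 4.2.** *For every $d\ge1$, $R^*_{n,2}\lesssim n^{-1/5}$. Embeddings into $\mathbb R^{d+1}$ suffice.*

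A three-class task has only $3d$ parameters, linear boundaries and no label noise. Nevertheless, **the third class forces a nonparametric rate on every embedding**.

**Proof Sketch.** The lower bound studies queries within distance $h$ of the junction where the three cells meet. They have probability of order $h^2$. We use two tools.

1. *Rigidity.* Suppose the class sums are polynomials in the position of the junction. Then a fixed finite list of tasks and queries cannot all be answered correctly.
2. *Limited resolution.* If $nh^{d-2}\to0$, the class sums of every embedding are close to such polynomials at scale $h$. The error is small relative to the class sums themselves, because sampling noise prevents those sums from being too small.

Appendix C proves the lower bound, and Appendix D proves the upper bounds.

## 5 ICL MODELS CAN DO BETTER WITH THE SAME STATISTICS

The tasks themselves are easy. Disagreement regions between three-site partitions have finite VC dimension, so any partition fitting the examples has expected error $O(\log n/n)$ (Blumer et al., 1989). Even the statistics computed by raw ProtoNet suffice to avoid the curse.

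**Proposition 5.1.** *Let $C=3$ and $d\ge2$. A learner that sees only the query, the class counts and the class sums of the inputs attains average error $O(n^{-1/4})$. For each $n$, a transformer with one uniform attention layer between two token-wise MLPs also attains this order.*

By Theorem 4.1, every ProtoNet is polynomially suboptimal once $d\ge5$. It is polynomially slower than this one-layer ICL model once $d\ge11$. Appendix D.3 proves the proposition.

## 6 CONCLUSION, LIMITATIONS AND DISCUSSION

No choice of embedding makes ProtoNet an optimal reference for three-class prototype tasks with $d\ge5$ and long prompts. An ICL model that keeps matching it there inherits a rate of roughly $n^{-2/d}$.

Our results are asymptotic and do not contradict the agreement observed at small $n$ in the source paper. The two exponents in Theorem 4.1 differ at order $d^{-2}$, and we have not closed this gap. The lower bound has a non-explicit constant and is proved for three classes. We do not claim that the exponents $1/5$ and $1/4$ are optimal. Learned non-Euclidean distances and embeddings that depend on the prompt are not covered. Proposition 5.1 concerns expressiveness and says nothing about training.

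## REFERENCES

Anonymous. Advantages, risks and insights from comparing in-context learning models with typical meta-learners. Manuscript under review, n.d.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

T. Cao, M. Law, and S. Fidler. A theoretical analysis of the number of shots in few-shot learning. *ICLR*, 2020.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

Q. Du, V. Faber, and M. Gunzburger. Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review*, 1999.

C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.

S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can transformers learn in-context? *NeurIPS*, 2022.

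L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. arXiv:2010.00636, 2020.

T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*. Springer, 2009.

K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 1989.

M. Hou and I. Sato. A closer look at prototype classifier for few-shot image classification. arXiv:2110.05076, 2021.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

D. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics*, 1970.

V. Nevzorov, N. Balakrishnan, and M. Ahsanullah. Simple characterizations of Student's $t_2$-distribution. *The Statistician*, 2003.

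Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 2000.

R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

J. Snell, K. Swersky, and R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

## A RELATED WORKS

Snell et al. (2017) justify class means through mixture density estimation. Cao et al. (2020) and Hou & Sato (2021) bound the error of a given embedding from above, in terms of its class moments. We bound the error of all embeddings from below. Györfi & Weiss (2020) obtain universal consistency with a growing number of prototypes, whereas ProtoNet keeps one per class.

The case $d=1$ of Theorem 3.1 is essentially known. Nevzorov et al. (2003) characterize $t_2$ by the property that, in a sample of three, the expected midrange given the median equals the median. It is also classical that centroidal Voronoi partitions are critical points of the quantization energy (Du et al., 1999). Our conservation law applies that idea along a continuum of tasks.

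Least-squares classification can mask a class when there are at least three (Hastie et al., 2009, Section 4.2). That phenomenon concerns fixed features and is usually treated by enriching them. Lower bounds valid for all features commonly rely on the target class having no low-dimensional approximate linear representation (Kamath et al., 2020). This method cannot give Theorem 4.1, since our tasks are exactly linear in $d+1$ features. We know of no earlier nonparametric lower bound for ProtoNet over all embeddings.

Appendix C uses the Fourier method for smoothness of random projections (see Peres & Schlag, 2000) and a Kolmogorov–Rogozin style concentration argument (see Esseen, 1968). Recovering a linear classifier from its first moments, as in Proposition 5.1, goes back to Chow (1961).

## B PROOFS FOR FIXED EMBEDDINGS

### B.1 The Conservation Law

For a cell of positive mass, let $m_c=\mathbb E[\phi\mid V_c]$.

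**Lemma B.1.** *Let $\phi$ be $C$-consistent. For $p$-almost every $x$, the following holds for every task. If $x$ lies on the common boundary of cells $V_c,V_{c'}$ of positive mass, then $\|\phi(x)-m_c\|=\|\phi(x)-m_{c'}\|$.*

*Proof.* The law of large numbers gives $\hat m_c\to m_c$. Hence, for almost every $(w,x)$, the centroid of the cell containing $x$ is a nearest centroid to $\phi(x)$. By Fubini's theorem, for almost every $x$ this holds on a dense set of tasks.

Cell masses and integrals of $\phi$ over cells are continuous in $w$, by dominated convergence. Moving $w_c$ slightly toward a boundary point $x$ makes $w_c$ its unique nearest site, which is an open condition. Passing to the limit gives $\|\phi(x)-m_c\|\le\|\phi(x)-m_{c'}\|$. Now exchange $c$ and $c'$. ∎

Center $\phi$ so that $\int\phi\,dp=0$, and fix a unit vector $\omega$. Let $U(x)$ be the distribution function of $\langle\omega,\cdot\rangle$, evaluated at $\langle\omega,x\rangle$. Then $U$ is uniform on $(0,1)$. Define
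$$M(t)=\int_{U\le t}\phi\,dp,\qquad m(s,t)=\frac{M(t)-M(s)}{t-s},$$
$$\mathcal E_s(t)=(t-s)\|m(s,t)\|^2+(1-t)\|m(t,1)\|^2.$$

**Lemma B.2.** *If $\phi$ is 2-consistent, then $\mathcal E_0$ is constant on $(0,1)$. If $\phi$ is $C$-consistent with $C\ge3$, then $\mathcal E_s$ is constant on $(s,1)$ for each $s\in(0,1)$.*

*Proof.* Take $s=0$ in the first case. For $x$ with $U(x)=t\in(s,1)$, place the sites on $\mathbb R\omega$ so that the last two cells are $\{s<U<t\}$ and $\{U>t\}$, up to null sets, and their boundary passes through $x$. Lemma B.1 gives
$$2\langle\phi(x),m(s,t)-m(t,1)\rangle-\|m(s,t)\|^2+\|m(t,1)\|^2=0.\tag{1}$$
The function $M$ is absolutely continuous, with $M'(t)=\mathbb E[\phi\mid U=t]$ almost everywhere. Conditioning on $U$ replaces $\phi(x)$ by $M'(t)$ in (1). The left side then equals $\mathcal E_s'(t)$. ∎

We also use the following observation. If $M\equiv0$ for every $\omega$, then $\phi\,dp$ vanishes on all halfspaces, so $\phi=0$ almost everywhere by Fourier uniqueness. All prototypes then tie, and $\phi$ is not consistent.

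### B.2 Proofs of Theorems 3.2 and 3.4

Suppose $\phi$ is 2-consistent and square integrable. By Cauchy–Schwarz,
$$\mathcal E_0(t)=\frac{\|M(t)\|^2}{t(1-t)}\le\frac1{1-t}\int_{U\le t}\|\phi\|^2dp\longrightarrow0\qquad(t\to0).$$
Lemma B.2 gives $M\equiv0$ for every $\omega$, a contradiction.

Next suppose $\phi$ is $C$-consistent with $C\ge3$. Let $M$ be differentiable at $s$. Letting $t\downarrow s$ shows that the constant value of $\mathcal E_s$ is $(1-s)\|m(s,1)\|^2$. The vector $m(s,1)$ is the weighted average of $m(s,t)$ and $m(t,1)$. Strict convexity of the squared norm therefore gives $m(t,1)=m(s,1)$ for all $t>s$. Letting $s\to0$ gives $M\equiv0$, again a contradiction. ∎

### B.3 Proof of Theorem 3.3

Write $p=\sum_j\alpha_jp_j$, where $p_j$ has parameters $\mu_j,b_j$. Set
$$\phi(x)=\bigoplus_j\sqrt{\alpha_j}\,\frac{p_j(x)}{p(x)}\Big(1,\frac{x-\mu_j}{b_j}\Big).$$
Let $H=\{\langle\omega,x\rangle\le r\}$ and $\tau_j=(r-\langle\omega,\mu_j\rangle)/b_j$. A standardized one-dimensional marginal of $p_j$ has density $\frac12(1+y^2)^{-3/2}$. Direct integration gives
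$$e:=\int\phi\,dp=\bigoplus_j\sqrt{\alpha_j}(1,0),\qquad v:=\int(2\cdot1_H-1)\phi\,dp=\bigoplus_j\sqrt{\alpha_j}\frac{(\tau_j,-\omega)}{\sqrt{1+\tau_j^2}}.$$
Both are unit vectors. Moreover, $\langle\phi(x),e\rangle=1$, and $\langle\phi(x),v\rangle$ has the sign of $r-\langle\omega,x\rangle$.

Put $\beta=\langle e,v\rangle=2p(H)-1$. The centroids of $H$ and its complement are $m_\pm=(e\pm v)/(1\pm\beta)$. Thus
$$2\langle\phi(x),m_\pm\rangle-\|m_\pm\|^2=\pm\frac{2\langle\phi(x),v\rangle}{1\pm\beta}.$$
Off the boundary, the correct centroid is strictly nearer. The law of large numbers gives consistency. ∎

### B.4 Proof of Theorem 3.1

Sufficiency is the case $k=1$ of Appendix B.3, where $\phi$ gives the same classifier as the identity.

For necessity, center $p$. For almost every $t$, equation (1) with $s=0$ holds on a subset of positive $(d-1)$-dimensional measure of a hyperplane normal to $\omega$. Hence $M(t)$ is parallel to $\omega$. By continuity and Lemma B.2,
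$$M(t)=-b(\omega)\sqrt{t(1-t)}\,\omega,\qquad b(\omega)>0.$$
Substituting into (1) gives
$$\langle\omega,x\rangle=b(\omega)\frac{2U-1}{2\sqrt{U(1-U)}}.$$
So this marginal has distribution function $\frac12+r/(2\sqrt{b(\omega)^2+r^2})$. In particular, its median is zero and $\mathbb E|\langle\omega,x\rangle|=b(\omega)$.

The gradient of $\omega\mapsto\mathbb E|\langle\omega,x\rangle|$ is $\mathbb E[x\operatorname{sign}\langle\omega,x\rangle]=-2M(1/2)$, which is radial. Hence the even function $b$ is constant on the unit sphere. The Cramér–Wold theorem identifies $p$. ∎

## C PROOF OF THE LOWER BOUND IN THEOREM 4.1

### C.1 Polynomial Class Sums Are Rigid

Let $N=2d+3$. The rays at angles $2\pi k/N$, $k\in\mathbb Z_N$, divide the plane into *sectors*. A *wedge* $[k,k+a]$ is a union of $a$ consecutive sectors, where $1\le a\le d+1$. A *fan* is a partition of the plane into three wedges.

Fix interpolation nodes $z_1=0,z_2,\dots,z_J$ in the unit disc for bivariate polynomials of degree below $d$. Let $\lambda_1,\dots,\lambda_J$ be their Lagrange basis. Also fix $\pi_0>0$. A *model* consists of:

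- weights $\pi_k\ge\pi_0$ summing to one;
- Hilbert-valued polynomials $M_k$ of degree below $d$, with $\sum_kM_k=0$;
- real polynomials $L_{jk}$ of degree below $d$, with $\sum_kL_{jk}=0$ for each $j\le J$.

Replacing $k$ by a wedge $W$ means summing over its sectors. The scores and size of a model are
$$s_{jW}=\frac{2L_{jW}}{\pi_W}-\frac{\|M_W\|^2}{\pi_W^2},\qquad \mathsf S=\max_{j,k,\,|\zeta|\le2}\max\{\|M_k(\zeta)\|^2,|L_{jk}(\zeta)|\}.\tag{2}$$
A *test* consists of an index $j$, a point $|\zeta|<2$, a fan, and distinct wedges $W,W'$ of that fan with $z_j-\zeta\in\operatorname{int}W$. Its *violation* is $s_{jW'}(\zeta)-s_{jW}(\zeta)$. One should think of $\zeta$ as the junction and $z_j$ as the query.

**Lemma C.1.** *There are $\gamma>0$ and a finite list of tests such that every model has violation at least $\gamma\mathsf S$ on some listed test.*

*Proof.* We first show that a model with no positive violation has $\mathsf S=0$.

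Let $z_j-\zeta$ lie on ray $k$. By continuity, the wedges $[k-b,k]$ and $[k,k+a]$ tie if they belong to a common fan, that is, if $a+b\ge d+2$. Taking $a=d+1$ or $b=d+1$ shows that all wedges with side $k$ tie.

At $\zeta=z_j$ this holds for every $k$, so all wedges tie. For adjacent sectors $k,l$ with union $W$, we get, at $z_j$,
$$0=\pi_Ws_{jW}-\pi_ks_{jk}-\pi_ls_{jl}=\frac{\pi_k\pi_l}{\pi_W}\Big\|\frac{M_k}{\pi_k}-\frac{M_l}{\pi_l}\Big\|^2.$$
Since $\sum_kM_k=0$, every $M_k$ vanishes at every node. Hence $M_k\equiv0$.

Now $\pi_Ws_{jW}$ is additive in $W$. Fix $i$, and let $i+1-d\le k\le i$. When $z_j-\zeta$ lies on ray $k$, the wedges $[k,i]$, $[k,i+1]$ and $[k,i+2]$ tie, with the first omitted if $k=i$. By additivity, the sectors $[i,i+1]$ and $[i+1,i+2]$ tie too. Their score difference has degree below $d$ and vanishes on $d$ distinct lines, so it is zero. Since $\sum_kL_{jk}=0$, all $L_{jk}$ vanish.

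The coefficients of the $M_k$ span a space of bounded dimension. Up to isometry, the models with $\mathsf S=1$ therefore form a compact set. Each has a positive violation, and violations are continuous in the model. A finite subcover gives the list and $\gamma$. The scaling $(M,L)\mapsto(tM,t^2L)$ handles other sizes. ∎

### C.2 Placing the Tests at Random

Suppose the lower bound fails. Along a subsequence, there are then embeddings $\phi=\phi_n$ and scales $h=h_n$ with
$$\mathbb E_wR_n(\phi,w)=o(h^2),\qquad nh^{d-2}\to0,\qquad nh\to\infty.\tag{3}$$

Independently of each other and of the examples, draw:

- a uniform $2\times d$ matrix $P$ with orthonormal rows;
- a point $o$ uniform in the disc of radius $1/4$;
- for each ray, a uniform angular perturbation in $[-\delta,\delta]$.

Write $S_k$ for the perturbed sectors, and put
$$I_k(\zeta,u)=1\{Pu-o-h\zeta\in S_k\}.$$
For $\delta\le1/N$ and $|\zeta|\le2$, these sets have Gaussian mass at least a constant $2\pi_0$. Apply Lemma C.1 with this $\pi_0$. Then fix $\delta$ so small that all wedge angles stay bounded away from $\pi$ and, in each listed test, the $\delta$-disc around $z_j-\zeta$ stays inside $W$.

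Draw each query $x_j$ from $p$ conditioned on
$$|Px_j-o-hz_j|\le\delta h.\tag{4}$$
This event has probability of order $h^2$. Integrating out $o$ shows that the joint law of $P$, the perturbations and any one $x_j$ has bounded density relative to the law in which $x_j\sim p$ is independent of them. Events determined by these variables and the examples can thus be bounded under independence, at the cost of a constant factor.

Each listed test defines a task whose cells are the preimages under $P$ of its fan, translated by $o+h\zeta$. The query $x_j$ belongs to the cell of $W$.

The law of this partition is at most a constant times its law under our prior. Indeed, take a uniform orthonormal frame $P$ of the plane spanned by the differences of three random sites. By the affine Blaschke–Petkantschin formula (Schneider & Weil, 2008, Section 7.2), the projected sites are independent of $P$, with density proportional to
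$$\operatorname{area}(Pw_1,Pw_2,Pw_3)^{d-2}\,\big(1-\max_c|Pw_c|^2\big)_+^{(d-2)/2}.$$
Circumcenter, circumradius and the three Voronoi ray directions are smooth coordinates on nondegenerate triangles. For our junctions and directions, and circumradius in $[1/8,1/4]$, the density in these coordinates is bounded below. This gives the comparison.

Call a test *won* if the correct prototype is strictly nearest. On a test that is not won, ProtoNet errs with conditional probability at least $1/2$. By (3) and (4),
$$\Pr(\text{all listed tests are won})\to1.\tag{5}$$

### C.3 Class Sums Have Limited Resolution

For a Hilbert-valued function $K$, let $\bar K=\frac1n\sum_iK(u_i)$ and
$$\hat M_k^K(\zeta)=\frac1n\sum_i(K(u_i)-\bar K)I_k(\zeta,u_i).$$
Define its magnitude and its interpolation error by
$$\mathsf A(K)=\max_{k,l}\|\hat M^K_k(z_l)\|,\qquad \mathsf B(K)=\max_{k,\zeta}\Big\|\hat M^K_k(\zeta)-\sum_l\lambda_l(\zeta)\hat M^K_k(z_l)\Big\|,$$
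where $\zeta$ ranges over the listed tests. We write $X=o_P(Y)$ if $\Pr(|X|>\varepsilon Y)\to0$ for every $\varepsilon>0$.

**Lemma C.2.**

*(a) Let $F$ be a deterministic set with $p(F)=O(1/n)$. Let $K$ depend arbitrarily, but measurably, on $n$, one query $x_j$ and the examples in $F$. Then $\mathsf B(K)=o_P(\mathsf A(K))$.*

*(b) There are such a set $F$ and a vector $\phi_0$, determined by the examples in $F$, for which $\|\bar\phi-\phi_0\|\lesssim\mathsf A(\phi)$ with probability at least $1/2$.*

*Proof.* Given $x_j$ and the examples in $F$, the other $n'=n-O_P(1)$ examples are independent with law $p'=p(\cdot\mid F^c)$. Fix a large constant $\Lambda$. Choose $\sigma>0$ such that
$$n\,\mathbb E_{u,u'\sim p'}\min\{1,\|K(u)-K(u')\|^2/\sigma^2\}=\Lambda.$$
If no solution exists, set $\sigma=0$ and read the minimum as $1\{K(u)\ne K(u')\}$. The left side is then at most $\Lambda$.

Subtracting a constant from $K$ changes neither $\mathsf A$ nor $\mathsf B$. After subtracting a suitable value $K(u')$, the measure
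$$\nu=n\min\{1,\|K\|^2/\sigma^2\}\,p'$$
has mass at most $\Lambda$. Let $K^\circ=K\,1\{\|K\|\le\sigma\}\,1_{F^c}$.

**Step 1: the magnitude is at least the noise.** We claim
$$\Pr\big(n\mathsf A(K)<\pi_0\sigma/8\big)=O(\Lambda^{-1/2})+o(1).\tag{6}$$
Assume $\sigma>0$, condition on the geometry, and take $\zeta=0$. The function $\varrho(u,u')=\min\{1,\|K(u)-K(u')\|/\sigma\}$ is a pseudometric. Join $u$ to $u'$ through independent points in the intervening sectors. Since all sectors have mass bounded below, the triangle inequality gives a two-sector wedge $W$ with
$$n\,\mathbb E[\varrho(u,u')^2\mid u,u'\in W]\gtrsim\Lambda.$$

Condition on which examples lie in $W$ and on all examples outside it. With probability tending to one, both groups contain at least $\pi_0n$ examples. Then $n\hat M_W^K(0)$ is a fixed vector plus a multiple, at least $\pi_0$, of the sum of $K(u_i)$ over $u_i\in W\setminus F$.

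Pair each of these examples with an independent copy, and condition on the unordered pairs. The sum becomes a fixed vector plus $\sum_i\epsilon_iv_i$, where the signs are independent and each $v_i$ is half the difference of a pair of values. By Chebyshev's inequality, $\sum_i\min\{1,\|v_i\|^2/\sigma^2\}\gtrsim\Lambda$ except with probability $O(1/\Lambda)$. We can then form $\gtrsim\Lambda$ disjoint blocks, each with $\sum\|v_i\|^2\ge\sigma^2$.

The fourth moment of the norm of a signed block sum is at most three times its squared second moment. By Paley–Zygmund, that norm is at least $\sigma/2$ with probability at least $3/16$. So, except with probability $O(1/\Lambda)$, there are $m\gtrsim\Lambda$ such blocks. Their overall signs are independent and uniform.

Kleitman's theorem (1970) states that, for $m$ vectors of norm at least $\sigma/2$, at most $\binom m{\lfloor m/2\rfloor}$ sign choices place their sum in a given set of diameter below $\sigma$. Apply it to a ball of radius $\sigma/4$. Since $\|\hat M_W^K(0)\|\le2\mathsf A(K)$, this proves (6).

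**Step 2: little mass lies near the boundaries.** Fix $k$ and a listed $\zeta$, and put
$$\chi=I_k(\zeta,\cdot)-\sum_l\lambda_l(\zeta)I_k(z_l,\cdot).$$
The corresponding interpolation error is $\frac1n\sum_i(K(u_i)-\bar K)\chi(u_i)$.

Let $T$ be the union of $N$ slabs of width $O(h)$, centered at $x_j$ and parallel to the sector boundaries, chosen so that outside $T$ no sector indicator depends on $|\zeta|\le2$. The function $\chi$ is bounded. It vanishes outside $T$ because $\sum_l\lambda_l=1$.

For uniform $P$, a point $u$ lies in $T$ with probability $O(h/|u-x_j|)$. Split at $|u-x_j|=r:=n^{-1/(d-1)}$ and use $\nu\le2np$. This gives
$$\mathbb E\,\nu(T)\lesssim\Lambda h/r+nr^d\to0.$$
The same argument gives $\mathbb E\,np(F\cap T)\to0$. Hence, with probability tending to one, $K=K^\circ$ at all examples in $T$. Markov's and Chebyshev's inequalities also give
$$\sum_{u_i\in T}\|K(u_i)\|^2=o_P(\sigma^2),\qquad\Big\|\sum_iK(u_i)\chi(u_i)-\int\kappa\chi\,du\Big\|=o_P(\sigma),\tag{7}$$
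where $\kappa=n'K^\circ p'$.

**Step 3: the mean is smooth.** Let $g$ be the planar marginal of $\kappa$ under $P$, and put
$$g_*(y)=g(y+h\zeta)-\sum_l\lambda_l(\zeta)g(y+hz_l).$$
Then $\int\kappa\chi=\int_{o+S_k}g_*$. By Cauchy–Schwarz and Plancherel,
$$\Big\|\int\kappa\chi\Big\|\lesssim\|(1+|y|^2)g_*\|_{L^2}\lesssim\|(1-\Delta)\widehat{g_*}\|_{L^2}.$$
Here $\widehat{g_*}(\xi)=\Theta(h\xi)\hat\kappa(P^\top\xi)$, where
$$\Theta(\xi)=e^{i\langle\xi,\zeta\rangle}-\sum_l\lambda_l(\zeta)e^{i\langle\xi,z_l\rangle}.$$
Interpolation is exact in degrees below $d$, so $\Theta$ vanishes to order $d$ at zero. Thus $\Theta(h\xi)$ and its derivatives of order at most two are $O(\min\{1,h|\xi|\}^{d-2})$.

Let $G=\sum_{|\alpha|\le2}\|\partial^\alpha\hat\kappa\|$. Since $(1+|u|^4)p'(u)$ is bounded,
$$\int G^2\lesssim\int(1+|u|^4)\|\kappa\|^2du\lesssim n\Lambda\sigma^2.$$
For uniform $P$, the vector $P^\top\xi$ is uniform on the sphere of radius $|\xi|$. Polar coordinates give
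$$\mathbb E_P\|(1-\Delta)\widehat{g_*}\|_{L^2}^2\lesssim\int_{\mathbb R^d}\frac{\min\{1,h|\omega|\}^{2d-4}}{|\omega|^{d-2}}G(\omega)^2d\omega\lesssim\Lambda\sigma^2\,nh^{d-2}.$$
By (3) and (7), $\|\sum_iK(u_i)\chi(u_i)\|=o_P(\sigma)$.

**Step 4: the centering term.** The node $z_2$ lies in some closed sector $S_l$. Therefore $I_l(0,\cdot)-I_l(z_2,\cdot)$ is the indicator of a set $D\subset T$. This set has Gaussian mass $\gtrsim h$, because the shift moves at least one side of the sector by a distance $\gtrsim h$. So $D$ contains $n_D\gtrsim nh$ examples with probability tending to one. From
$$n\big(\hat M_l^K(0)-\hat M_l^K(z_2)\big)=\sum_{u_i\in D}K(u_i)-n_D\bar K,$$
Cauchy–Schwarz and (7), we obtain
$$\|\bar K\|\lesssim\frac{n\mathsf A(K)}{nh}+\frac{o_P(\sigma)}{\sqrt{nh}}.$$

The Gaussian mass of a translated set has bounded derivatives of each order, so $\int\chi\,dp=O(h^d)$. Also $\int\chi^2dp=O(h)$. Hence $\sum_i\chi(u_i)=O_P(\sqrt{nh})$. Together with Step 3, this gives
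$$n\mathsf B(K)=o_P\big(n\mathsf A(K)+\sigma\big).$$
Apply (6) and let $\Lambda\to\infty$ to prove (a).

For (b), run the initial construction with $K=\phi$ and $F=\varnothing$. Fix $\Lambda$ so large that the probability in (6) is below $1/4$. Now take $F=\{\|K\|>\sigma\}$ for the centered $K$, so that $p(F)\le\Lambda/n$. Let $\phi_0$ be the conditional mean of $\bar\phi$ given the examples in $F$. Then $\mathbb E\|n(\bar\phi-\phi_0)\|^2\le2\Lambda\sigma^2$. Markov's inequality and (6) prove (b). ∎

### C.4 Completing the Proof

Define
$$\hat\pi_k(\zeta)=\frac1n\sum_iI_k(\zeta,u_i),\qquad\hat L_{jk}=\langle\phi(x_j)-\bar\phi,\hat M_k^\phi\rangle.$$
Up to a term common to all classes, the negative squared distance from $\phi(x_j)$ to the prototype of $W$ is
$$\frac{2\hat L_{jW}(\zeta)}{\hat\pi_W(\zeta)}-\frac{\|\hat M_W^\phi(\zeta)\|^2}{\hat\pi_W(\zeta)^2}.\tag{8}$$
Interpolate $\hat M_k^\phi$ and $\hat L_{jk}$ at the nodes, and take the weights $\hat\pi_k(0)$. With probability tending to one, this is a model. Let $\mathsf S$ be its size.

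Take $\phi_0$ from Lemma C.2(b), and put $K_j=\langle\phi(x_j)-\phi_0,\phi(\cdot)\rangle$. Then
$$\hat L_{jk}=\hat M_k^{K_j}-\langle\bar\phi-\phi_0,\hat M_k^\phi\rangle.$$
We have $\mathsf A(\phi)\le\sqrt{\mathsf S}$. On the event in (b), it follows that $\|\bar\phi-\phi_0\|\lesssim\sqrt{\mathsf S}$ and $\mathsf A(K_j)\lesssim\mathsf S$.

Apply (a) to $\phi$ and to each $K_j$. On that event, the interpolation errors of $\hat M^\phi_k$ and $\hat L_{jk}$ are $o_P(\sqrt{\mathsf S})$ and $o_P(\mathsf S)$ respectively. Also $\hat\pi_k(\zeta)-\hat\pi_k(0)=o_P(1)$. Hence the scores (8) and (2) differ by $o_P(\mathsf S)$ on all listed tests.

By Lemma C.1, with probability at least $1/2-o(1)$, some wrong class scores at least as high as the correct one. This includes the case $\mathsf S=0$, where they tie. That contradicts (5). ∎

## D PROOFS OF THE UPPER BOUNDS

### D.1 Three Classes

In this subsection, $\lesssim$ also hides powers of $\log n$. Put $h=n^{-1/(d+2)}$ and $\rho=\sqrt{1-h^2}$. Let $\phi(x)=(\rho^{|\alpha|/2}H_\alpha(x))_\alpha$, where the $H_\alpha$ are the orthonormal Hermite polynomials.

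By Mehler's formula, the kernel $k(x,u)=\langle\phi(x),\phi(u)\rangle$ satisfies $k(x,\cdot)p=\mathcal N(\rho x,h^2I)$. The same formula, with parameters $\rho$ and $\rho^2$, gives
$$k(x,x)\le h^{-d}e^{|x|^2/2},\qquad\int k(x,u)^2dp(u)\le h^{-d}e^{|x|^2/2}.\tag{9}$$

Fix the sites. Let $q=\min_cp(V_c)$, and let $s$ be the smallest sine of an angle of their triangle. In the plane of the sites, each cell contains a half-strip that starts within the unit disc and has width $\min_{c\ne c'}|w_c-w_{c'}|$. Thus $\Pr_w(q\le t)=O(t^d)$. Also $\Pr_w(s\le t)=O(t^{d-1})$. Hence $q^{-2}$ and $s^{-1}$ have finite expectations.

**Sampling error.** Let $\mu_c=\int_{V_c}\phi\,dp$. Let $\hat\mu_c$ and $\hat\pi_c$ be the empirical versions of $\mu_c$ and $p(V_c)$. For independent standard Gaussians $X,Z$,
$$T_c(x):=\langle\phi(x),\mu_c\rangle=\Pr(\rho x+hZ\in V_c),$$
$$\|\mu_c\|^2=\Pr(X\in V_c,\ \rho X+hZ\in V_c)=p(V_c)-O(h).$$

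All inputs lie in the ball $B$ of radius $\log n$, except with probability $o(1/n)$. Restricting the integral defining $\mu_c$ to $B$ changes it by a vector of squared norm at most $p(B^c)$. By (9),
$$\mathbb E\big[\|\hat\mu_c-\mu_c\|^2;\ \text{all inputs in }B\big]\lesssim h^{-d}/n=h^2.$$
Let $\mathcal G$ be the event that all inputs lie in $B$ and that $\|\hat\mu_c-\mu_c\|\le1$ and $\hat\pi_c\ge p(V_c)/2$ for every $c$. Its complement has probability $\lesssim h^2/q$. On $\mathcal G$, write
$$\hat\pi_c\big(2\langle\phi(x),\hat m_c\rangle-\|\hat m_c\|^2\big)=2\langle\phi(x),\hat\mu_c\rangle-\frac{\|\hat\mu_c\|^2}{\hat\pi_c}=2T_c(x)-1+\Delta_c.$$
The preceding estimates and (9) give
$$\mathbb E[\Delta_c^2\,1_{\mathcal G}\mid x]\lesssim v(x)^2,\qquad v(x):=he^{|x|^2/4}/q.$$
Put $\Gamma=2T_{f_w(x)}(x)-1$. If $\max_c|\Delta_c|<\Gamma$, the correct score is positive and the others are negative, because $\sum_cT_c=1$.

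**Margin.** Let $t_1\le t_2$ be the distances from $x$ to the two hyperplanes bounding its cell. Both pass within distance one of the origin. With $\bar\Phi$ the Gaussian tail function, a union bound gives
$$\Gamma\ge c_0\min\{1,t_1/h\}-2\bar\Phi(\rho t_2/h)-O(h)$$
for a constant $c_0>0$. Hence $\Gamma\ge\frac{c_0}2\min\{1,t_1/h\}$ outside a set of pairs $(t_1,t_2)$ of area $O(h^2)$. That set has probability $O(h^2/s)$.

For the remaining $x\in B$, Chebyshev's inequality bounds the error probability on $\mathcal G$ by
$$\lesssim v(x)^2+1\{t_1\le h\}\min\{1,h^2v(x)^2/t_1^2\}.$$
The first term integrates to $\lesssim h^2/q^2$ over $B$. For the second, integrate first in the normal direction and then use the Gaussian integrability of $e^{|x|^2/4}$. This gives $O(h^2/q)$. Averaging over the sites yields $R^*_{n,3}\lesssim h^2$. ∎

### D.2 Two Classes

Put $\eta=n^{-1/5}$, $a(x)=(x,-1)$ and $b(x)=(x,|x|^2-d)$. Tile space by small cubes and mark each independently with probability $\eta$. Let $\xi(x)$ indicate that $x$ is in a marked cube, and set
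$$\phi(x)=\frac{a(x)}\eta+\frac{\xi(x)}\eta\Big(b(x)-\frac{a(x)}\eta\Big).$$
As the mesh shrinks, the $n+1$ inputs lie in distinct cubes with probability tending to one. It therefore suffices to bound the error with independent marks, since some fixed marking does as well as the average.

With independent marks, $\mathbb E[\phi(x)\mid x]=b(x)$ and $\mathbb E\|\phi\|^2\lesssim\eta^{-3}$. One cell is $H=\{\langle\omega,x\rangle>r\}$, with $|\omega|=1$ and $|r|\le1$. Writing $\varphi$ for the standard normal density,
$$\int_Hb\,dp=\varphi(r)(\omega,r),\qquad\int b\,dp=0.$$
Hence the class means satisfy $\langle a(x),m_1-m_2\rangle=c_r(\langle\omega,x\rangle-r)$, with $c_r$ bounded below.

Except with exponentially small probability, both classes have $\gtrsim n$ examples. On that event, $\Delta=\max_c\|\hat m_c-m_c\|$ has second moment $O(\eta^{-3}/n)=O(\eta^2)$. If $\Delta\le1$ and the query is unmarked, then $\eta/2$ times the score difference is
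$$c_r(\langle\omega,x\rangle-r)+O\big((1+|x|)(\Delta+\eta)\big).$$
Its sign is wrong with conditional probability $O(\Delta+\eta)$. The query is marked with probability $\eta$, so the total error is $O(\eta)$. ∎

### D.3 Decoding the Class Sums

Keep $a(x)=(x,-1)$ and put $v_c=(w_c,|w_c|^2/2)$. Then $f_w(x)=\arg\max_c\langle v_c,a(x)\rangle$.

Let $\mu(w)=(\int_{V_c}a\,dp)_c$, with empirical version $\hat\mu$. Fix finitely many tasks whose moments form an $n^{-1/2}$-net of all $\mu(w)$. Let $\hat w$ be the one whose moments are nearest to $\hat\mu$, and predict $f_{\hat w}(x)$. Then $\mathbb E\|\mu(\hat w)-\mu(w)\|\lesssim n^{-1/2}$. Moreover,
$$\sum_c\langle v_c,\mu_c(w)-\mu_c(\hat w)\rangle=\int\langle v_{f_w(x)}-v_{f_{\hat w}(x)},a(x)\rangle\,dp(x).$$
The integrand is nonnegative. At a mistake, it is at least the gap between the two largest true scores. This gap is at most $t$ with probability $\lesssim t\,\mathbb E|w_1-w_2|^{-1}\lesssim t$. The error is therefore $O(t+n^{-1/2}/t)$. Take $t=n^{-1/4}$.

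For the transformer, a ReLU MLP computes $y_c\,a(u)$ from an input $u$ and its one-hot label $y$, exactly on any prescribed bounded set. It outputs zero for the query. Uniform attention then produces $\frac n{n+1}\hat\mu$, while the residual connection retains $x$. The prediction is a Borel function of these quantities. MLPs approximate Borel functions in probability under any input law (Hornik et al., 1989). Taking the bounded set and the final MLP large enough adds at most $1/n$ to the error. ∎
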